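# ON LOCAL MINIMA FOR TEXTURE GENERATION IN ONE LAYER CNNS WITH RANDOM WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mongia, Kumar, Erraqabi and Bengio showed that a linear one layer CNN generates phase randomizations of its exemplar. With a ReLU and enough random filters, only the shifts of a generic exemplar have zero energy. They left open what the local minima look like. We show that their uniqueness theorem extends neither to local minima nor to the output of gradient flow. We consider one-dimensional signals whose length $n$ is a large multiple of a constant, circular convolution, and any number $N\ge n^5$ of Gaussian filters of length $n$. We construct an open set of exemplars whose energy has $e^{cn}$ local minima. These have almost the Fourier magnitudes of the exemplar, and they are almost orthogonal to all shifts of the exemplar and of one another. With probability tending to one, gradient flow from Gaussian white noise is trapped forever among such phase-scrambled signals. We also show that every unit signal whose autocorrelation has bounded $\ell^2$ norm is close to an exemplar that this flow fails to recover.

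**Key Words:** Texture Generation, CNN, Random Weights, Local Minima

## 1. Introduction

Gatys et al. [2] synthesize a texture by descending an energy that compares Gram matrices of CNN features. Ustyuzhaninov et al. [3] found that a single layer of random filters suffices for this. Mongia et al. [1] then analyzed that layer under circular convolution. Without a nonlinearity, every signal with the Fourier magnitudes of the exemplar has zero energy, as in the random phase model of Galerne et al. [4]. With a ReLU and enough random filters, only the shifts of the exemplar have zero energy, provided that its circulant matrix is invertible. This is offered in [1] as a way in which the ReLU reduces variability, with the caveat that the local minima were not understood.

Does the loss of variability persist for local minima, or at least for the signals that descent reaches from noise? We show that it need not. For suitable exemplars satisfying the hypothesis of [1], the ReLU network scrambles phases much as the linear one does, and adding filters does not prevent this. Our ReLU results concern one-dimensional signals of large length $n$ divisible by a constant, $N\ge n^5$ full-length Gaussian filters, and descent in continuous time.

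Section 2 notes that every local minimum of the linear model is global. Section 3 constructs the exemplars and derives an equation for the Fourier coefficients. Section 4 finds exponentially many almost orthogonal local minima (Theorem 2). Section 5 follows the descent from Gaussian white noise (Theorem 3). It also shows that a small perturbation prevents recovery of any exemplar whose autocorrelation has bounded $\ell^2$ norm (Theorem 4).

## 2. Preliminaries

Signals are real vectors indexed by $\mathbb Z_n$, with Euclidean norm $|\cdot|$. We write $S$ for the circular shift, $\hat y$ for the unitary Fourier transform, $C(x)$ for the circulant matrix of $x$, and $e(\theta)=e^{2\pi i\theta}$. The filters $F_1,\dots,F_N\in\mathbb R^n$ are independent standard Gaussian vectors. With $\mathcal R(u)=\max(u,0)$, the Gram matrix and the energy for an exemplar $x$ are
$$G^y_{ij}=\sum_{t}\mathcal R(\langle F_i,S^ty\rangle)\,\mathcal R(\langle F_j,S^ty\rangle),\qquad E(y)=\|G^x-G^y\|_F .$$

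Exemplars have unit norm. Put $\operatorname{sim}(y,y')=\max_t|\langle y,S^ty'\rangle|$. We call $y$ a **$\delta$-scramble** of $x$ if
$$\big\||\hat y|-|\hat x|\big\|_2\le\delta\quad\text{and}\quad \operatorname{sim}(y,x)\le\delta .$$

A **trajectory** is an absolutely continuous solution of $\dot y\in-\partial(E^2)(y)$, where $\partial$ is the Clarke subdifferential. A locally Lipschitz semialgebraic function is nonincreasing along every solution of its subgradient flow [5, Section 5]. This applies to $E^2$. **White noise** means $y(0)\sim\mathcal N(0,I/n)$, independent of the filters.

We record an elementary fact for comparison.

**Theorem 1.** *If $\mathcal R$ is replaced by the identity, then for any filters every local minimum of $E$ has zero energy.*

*Proof.* In this case $G^y$ is a linear function of $|\hat y|^2$ [1, Section 3]. Keep the phases of $y$, using phase zero where $\hat y$ vanishes, and set $|\hat y_s|^2=(1-s)|\hat y|^2+s|\hat x|^2$. This path is continuous, and $E(y_s)=(1-s)E(y)$. ∎

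## 3. Theory for Many Random Weights

### The limiting energy

Let $\kappa_N(a,b)=\frac{2\pi}N\sum_i\mathcal R(\langle F_i,a\rangle)\mathcal R(\langle F_i,b\rangle)$. Expanding the Frobenius norm gives
$$L_N(y):=\frac{4\pi^2E(y)^2}{nN^2}=\frac1n\sum_{t,t'}\Big[\kappa_N(S^ty,S^{t'}y)^2-2\kappa_N(S^ty,S^{t'}x)^2+\kappa_N(S^tx,S^{t'}x)^2\Big].$$
We rescale the time $\tau$ so that trajectories satisfy $\dot y\in-\partial L_N(y)$.

By Cho and Saul [6], $(\mathbb E\kappa_N(a,b))^2=|a|^2|b|^2\varphi(\langle a,b\rangle/|a||b|)$, where
$$\varphi(u)=\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)^2=\sum_{d\ge0}c_du^d .$$
The function being squared begins with $1+\pi u/2$ and has second derivative $(1-u^2)^{-1/2}$. Hence every $c_d$ is positive, $c_0=1$, $c_2>1$, and $\sum dc_d=\varphi'(1)<\infty$. Writing $r=|y|$, the limit of $L_N$ as $N\to\infty$ is
$$L(y)=\sum_t\Big[r^4\varphi\Big(\frac{\langle y,S^ty\rangle}{r^2}\Big)-2r^2\varphi\Big(\frac{\langle y,S^tx\rangle}{r}\Big)+\varphi(\langle x,S^tx\rangle)\Big].\tag1$$

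**Lemma 1.** *Let $n$ be large and $\varepsilon=n^{-3/4}$. Every unit $x$ has a neighborhood with the following property. Compute $L$ from $x$, and $L_N$ from any exemplar in the neighborhood. If $N\ge n^5$, then with probability at least $1-e^{-n}$, for all $1/2\le|y|\le2$, we have $|L_N(y)-L(y)|\le\varepsilon$ and every element of $\partial L_N(y)$ is within $\varepsilon$ of $\nabla L(y)$.*

*Proof.* Put $\Sigma_N(a,b)=N^{-1}\sum_i\mathbf 1\{\langle F_i,a\rangle>0,\langle F_i,b\rangle>0\}F_iF_i^\top$. For unit $h$ and $u\ge0$, consider the sets $\{F:\langle F,h\rangle^2>u\}$, alone or intersected with two half-spaces. They form a class of VC dimension $O(n)$. We apply the VC inequality and the concentration of Gaussian sample covariances [7]. With probability at least $1-e^{-n}$, the empirical frequencies of all these sets, and the matrix $N^{-1}\sum F_iF_i^\top$, are within $O(\sqrt{n/N})=O(n^{-2})$ of their means.

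Integrating over $0\le u\le20\log n$ controls the average of $\min(\langle F,h\rangle^2,20\log n)$, with or without the indicator. The part removed by the truncation is nonnegative and has mean at most $n^{-2}$. By subtraction, its empirical mean is $O(n^{-2}\log n)$. Thus $\|\Sigma_N-\mathbb E\Sigma_N\|=O(n^{-2}\log n)$ uniformly in $a,b$.

Now $\kappa_N=2\pi a^\top\Sigma_Nb$, and its gradient in $a$ is $2\pi\Sigma_Nb$ almost everywhere. For the exemplar $x$ itself, $L_N-L$ and its gradient are therefore $O(n^{-1}\log n)$ almost everywhere on $|y|\le3$. This also bounds the Clarke subgradients. The bound is uniform in $x$. Since $L$ and $\nabla L$ are jointly continuous in nonzero $x$ and $y$, a small change of exemplar adds at most $\varepsilon/2$. ∎

We assume this event from now on. A velocity $\dot y$ is **admissible** if $|\dot y+\nabla L(y)|\le\varepsilon$. Any neighborhood of $x$ contains an open set of exemplars with invertible circulant matrices, so the $x$ that we design may have vanishing Fourier coefficients.

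Put $p=|\hat x|^2$ and $q=|\hat y|^2$. Changing Fourier phases is an orthogonal map that commutes with $S$ and preserves the laws of the filters and the noise. We may therefore assume $\hat x=\sqrt p$. Put $g=\hat y\sqrt p/r$, so that $\|g\|_1\le1$.

For a power series $\psi(u)=\sum a_du^d$, write $\psi[h]=\sum a_dh^{*d}$, where $*$ is convolution over frequencies. Then (1) gives
$$\frac Ln=\big(r^4\varphi[q/r^2]-2r^2\varphi[g]+\varphi[p]\big)(0)=\sum_dc_d\sum_{k_1+\dots+k_d=0}\Big|r^{2-d}\prod_i\hat y_{k_i}-\prod_i\hat x_{k_i}\Big|^2\tag2$$
and
$$-\widehat{\nabla L}_k=2nr\sqrt{p_k}\,\varphi'[g](k)-2nr^2\varphi'[q/r^2](k)\,\hat y_k+\nu_0\hat y_k,\tag3$$
where $\nu_0$ is real and independent of $k$.

### The exemplars

We choose, in this order, an even $m\ge6$, a number $0<\beta\le1/4$, a small $\lambda>0$, a much smaller $\eta>0$, and a large $n=m\ell$. Constants in $O(\cdot)$ depend only on $m$ and $\beta$, and on $M$ in Theorem 4. The symbol $o(1)$ refers to $n\to\infty$ with everything else fixed, and it is uniform in the frequency.

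Let $H$ be the subgroup of the $m$ multiples of $\ell$. We split a sequence as $h=h^H+h^\circ$, its parts on and off $H$, and we split signals in the same way. We require three properties of $p$.

- **(A)** $p_{\pm\ell}=\eta$, and $p$ vanishes elsewhere on $H$.
- **(B)** There is a union $\Gamma=-\Gamma$ of cosets of $H$, called **rings**, with $|\Gamma|\ge\eta^8n$. No ring is its own negative. Along each ring, $p$ alternates between $P$ and $\beta P$, where $\Lambda:=nP=\eta^{-4}+o(1)$.
- **(C)** $\|p^\circ\|_2^2=O(P)$, and $(p^\circ*p^\circ)(k)=O(1/n)$ for $k\notin H$.

The faint sinusoid in (A) will couple neighboring frequencies on a ring. Condition (C) keeps the other couplings weak.

An exemplar is **sparse** if, in addition, $p^\circ$ is supported on $\Gamma$. To obtain one, include each pair of distinct opposite cosets independently with probability $\vartheta=2(1-2\eta)\eta^4/(1+\beta)$. For $k\notin H$, the mean of $(\mathbf 1_\Gamma*\mathbf 1_\Gamma)(k)$ is $\vartheta^2n+O(1)$, and each choice changes its value by $O(1)$. The bounded differences inequality gives a $\Gamma$ with $|\Gamma|=(\vartheta+o(1))n$ for which all these values are at most $2\vartheta^2n$. Choosing $P$ so that $\sum p_k=1$ gives (B) and (C).

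### The equation of motion

Define
$$D(h)=\max_{k\notin H}(|h^\circ|*|h^\circ|)(k)+m\|h^\circ\|_2^3 .$$
When $\|h\|_1=O(1)$, this is both $O(\|h^\circ\|_2^2)$ and $O(\|h^\circ\|_\infty)$.

**Lemma 2.** *If $\|h\|_1\le1$ and $\|h^H\|_1=O(\eta)$, then for $k\notin H$,*
$$\varphi'[h](k)=2c_2h_k+6c_3(h^H*h^\circ)(k)+O\big(\eta^2\max_{k+H}|h|+D(h)\big),$$
$$\varphi[h](0)=\varphi[h^H](0)+c_2(h^\circ*h^\circ)(0)+O\big(\eta\|h^\circ\|_2^2+D(h)\big).$$

*Proof.* Let $\psi$ be $\varphi$ or $\varphi'$, let $\psi_j=\psi^{(j)}/j!$, and put $a=\|h^H\|_1\le1/2$. Then
$$\psi[h]=\sum_j\psi_j[h^H]*(h^\circ)^{*j}.$$
Each $\psi_j[h^H]$ is supported on $H$ and has $\ell^1$ norm at most $\psi_j(a)$. Also $\sum_j\psi_j(a)(1-a)^j=\psi(1)$.

Splitting $|h^\circ|*|h^\circ|$ into its parts on and off $H$ gives $\|(h^\circ)^{*j}\|_\infty\le D(h)(1-a)^{j-3}$ for $j\ge3$. These terms therefore contribute $O(D(h))$. Off $H$, the term $j=2$ is also $O(D(h))$ and the term $j=0$ vanishes. At $0$, the term $j=1$ vanishes. For the remaining terms, use $\varphi''[h^H]=2c_2\mathbf 1_{\{0\}}+6c_3h^H+O(\eta^2)$ in $\ell^1$. ∎

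Let $J$ be the part of the last sum in (2) in which all $k_i\in H$. If $1/2\le r\le2$ and $\|q^H\|_1=O(\eta)$, Lemma 2 gives
$$L/n=J+c_2\|q^\circ-p^\circ\|_2^2+O\big(\eta\|q^\circ\|_2^2+\eta\|p^\circ\|_2^2+D(p)+D(q)+D(g)\big).\tag4$$

Define
$$\Omega(\lambda)=\{y:L(y)\le\lambda\Lambda,\ |\arg\hat y_\ell|\le\pi/m\}.$$
For the rest of this section we allow any $\lambda$ with $\eta\le\lambda=O(1)$. On $\Omega(\lambda)$, the terms $d=0,2,m$ of (2) give
$$r=1+o(1),\qquad\|q-p\|_2^2\le\lambda P,\qquad|y^H-x^H|=o(1).\tag5$$
In particular, the condition on the argument is never tight.

For $k\notin H$, put
$$\sigma=\frac{|y^\circ|}{|x^\circ|},\qquad w_k=\frac{\hat y_k}{\sigma\sqrt P},\qquad b_k=\frac{p_k}P,\qquad W_k=\max_{k+H}|w| .$$
Then $P\sum|w_k|^2=1-2\eta$ identically. On $\Omega(\lambda)$ we have $\sigma=1+o(1)$ and $P\sum|w_k|^4=O(1)$. A prime on a time-dependent quantity denotes its derivative with respect to $s=4c_2\Lambda\tau$.

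**Lemma 3.** *At $y\in\Omega(\lambda)$, every admissible velocity satisfies*
$$w_k'=(b_k-|w_k|^2-\xi_k+\nu)w_k+T_k+o(1).\tag6$$
*Here $\xi_k$ and $\nu$ are real, $|w_k|^2+\xi_k\ge0$, and*
$$\xi_k=O(\eta W_k^2+D(q)/P),\qquad \nu=P\sum_{k\notin H}|w_k|^2(|w_k|^2-b_k)+O(\eta+D(q)/P).\tag7$$
*Both $D(q)/P$ and $\nu$ are $O(\sqrt\lambda)$. If $p_k=0$, then $T_k=0$. On $\Gamma$,*
$$T_k=\chi(w_{k-\ell}+w_{k+\ell})+O(\eta^2W_k+\eta^2Z),\tag8$$
*where $\chi=3c_3\eta\sqrt\beta/c_2$ and $Z^2=P\sum_{b_k>0}|w_k|^4=O(1)$.*

*Proof.* Apply Lemma 2 to (3). We have $g_k=(\sigma/r)P\sqrt{b_k}\,w_k$ off $H$, and $g^H=p^H+o(1)$. The first term of (3) therefore gives $b_kw_k+T_k$, where
$$T_k=O\Big(\sqrt{b_k}\,\big(\eta\max_{k+H}\sqrt b\,|w|+D(g)/P\big)\Big).$$
On $\Gamma$, the leading part of $T_k$ is the one in (8). Cauchy–Schwarz and (C) give
$$D(g)=O(n^{-1/2}\sqrt P\,Z)+o(P)=O(\eta^2PZ)+o(P),$$
which proves (8), up to a term absorbed in the $o(1)$ of (6).

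The second term of (3) is a nonpositive multiple of $\hat y_k$, and it gives $-(|w_k|^2+\xi_k)w_k$. The last term and the derivative of $\sigma$ give $\nu w_k$. The error in the velocity contributes a vector of $\ell^2$ norm $O(\varepsilon/\sqrt P)=o(1)$.

The identity $\operatorname{Re}\sum\bar w_kw_k'=0$ determines $\nu$. It yields (7), because $P\sum W_k^2|w_k|^2$, $P\sum b_k|w_k|^2$ and $P\sum\sqrt{b_k}|w_k|$ are all $O(1)$. Finally, (5) bounds the sum in (7) by $O(\sqrt\lambda)$. Together with (C), it also gives
$$D(q)\le O(1/n)+\|q^\circ-p^\circ\|_2(\|q^\circ\|_2+\|p^\circ\|_2)+o(P)=O(\sqrt\lambda P).\qquad∎$$

## 4. Local Minima in the ReLU Case with Circular Convolution

On each ring choose a base point $k$ with $b_k=1$, using $-k$ on the opposite ring. For $l\in\mathbb Z_m$, abbreviate $w_{k+l\ell}$ to $w_l=|w_l|e^{i\theta_l}$, and abbreviate $b_l$, $\xi_l$ and $T_l$ likewise. Thus $b_l=1$ for even $l$ and $b_l=\beta$ for odd $l$. Put
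$$V(\theta)=-\sum_l\cos(\theta_{l+1}-\theta_l),\qquad\mathcal C_j=\{\theta:\theta_{l+1}-\theta_l=2\pi j/m\text{ for all }l\}.$$

The circles $\mathcal C_j$ are the twisted states of [8]. They consist of critical points of $V$, at which the Hessian is $\cos(2\pi j/m)$ times the Laplacian of the cycle. For $|j|\le m/5$ they are therefore nondegenerate local minima, up to a common rotation of the phases.

For these $j$, let $\mathcal N_j$ be the component of $\{V\le V(\mathcal C_j)+a_0\}$ that contains $\mathcal C_j$. We fix $a_0=a_0(m)>0$ so small that $\mathcal N_j$ lies within $1/m$ of $\mathcal C_j$ in the maximum norm and $\nabla V\ne0$ on its boundary.

A ring is **tuned** if $\big||w_l|-\sqrt{b_l}\big|\le\lambda^{1/4}$ for all $l$. It is **locked with twist $j$** if it is tuned and $\theta\in\mathcal N_j$.

**Lemma 4.** *Let $\lambda$ be small and $y\in\Omega(\lambda)$. On a tuned ring, every admissible velocity satisfies*
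$$\frac{\sqrt\beta}{\chi}\,\theta_l'=-\mu_l\,\partial_lV(\theta)+O(\lambda^{1/4}),\qquad \mu_l=\begin{cases}\beta,&l\text{ even},\\1,&l\text{ odd}.\end{cases}\tag9$$
*If a ring is tuned, or locked, every admissible velocity points strictly inward at each defining inequality that is tight. Hence both properties persist while a trajectory remains in $\Omega(\lambda)$.*

*Proof.* Divide (6) by $w_l$. The real part gives
$$|w_l|'=(b_l-|w_l|^2)|w_l|+O(\sqrt\lambda).$$
At distance $\lambda^{1/4}$ from $\sqrt{b_l}$, the first term dominates and points inward.

The imaginary part contains neither $\xi_l$ nor $\nu$. It reads
$$\theta_l'=\chi\sum_\pm\frac{|w_{l\pm1}|}{|w_l|}\sin(\theta_{l\pm1}-\theta_l)+O(\eta^2),$$
which gives (9). On the boundary of $\mathcal N_j$ it follows that $(\sqrt\beta/\chi)V'\le-\beta|\nabla V|^2+O(\lambda^{1/4})<0$. These strict inequalities hold at nearby points by continuity, so a trajectory cannot cross the boundary outward. ∎

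**Lemma 5.** *Assign twists $|j|\le m/5$ to the rings in any way that agrees on opposite rings. Then $E$ has a local minimum in $\Omega(\lambda)$ at which every ring is locked with its assigned twist.*

*Proof.* Let $\mathcal T$ be the compact set of points of $\Omega(\lambda)$ whose rings are locked as assigned. Multiply $\hat x_{k+l\ell}$ by $e(jl/m)$ on each ring. The resulting real signal has $q=p$ and $J=0$. By (4) and (C) it has $L=O(\eta\Lambda)$, so it belongs to $\mathcal T$.

Let $y$ minimize $L_N$ on $\mathcal T$. Then $L(y)\le O(\eta\Lambda)+2\varepsilon<\lambda\Lambda$.

Suppose that a ring inequality is tight at $y$. By Lemma 4, the zero velocity is not admissible, so $|\nabla L(y)|>\varepsilon$. A short step along $-\nabla L(y)$ then stays in $\mathcal T$ by Lemma 4 and decreases $L_N$ by Lemma 1. This is a contradiction. Thus $y$ is an interior point of $\mathcal T$, and so it is a local minimum. ∎

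**Lemma 6.** *Let $y,y'\in\Omega(\lambda)$, with $\lambda$ small.*

*(i) If a fixed positive fraction of the rings of $y$ are locked with nonzero twist, then $E(y)>0$.*

*(ii) Suppose that $x$ is sparse. Let $f_t$ be the fraction of rings that are unlocked in $y$ or $y'$, or whose twists in $y$ and $y'$ differ by $t$ modulo $m/2$. Then*
$$\big\||\hat y|-|\hat x|\big\|_2\le1/m,\qquad\operatorname{sim}(y,y')\le6/m+\max_tf_t .$$

*Proof.* (i) On such a ring, $\theta_1-\theta_0$ is at least $(2\pi-2)/m$ away from $2\pi\mathbb Z$. The term of (2) with frequencies $(k+\ell,-k,-\ell)$ therefore contributes at least a constant times $n\eta P^2=\eta\Lambda^2/n$ to $L$. There are linearly many such rings, so $L(y)$ is bounded below independently of $n$. Thus $L_N(y)\ge L(y)-\varepsilon>0$.

(ii) We have $|\Gamma|=O(1/P)$, so (5) and Cauchy–Schwarz give $\sum_{\Gamma\cup H}|q-p|=O(\sqrt\lambda)$. Since $\sum q=1+o(1)$, it follows that $\|q-p\|_1=O(\sqrt\lambda)$. This bounds $\|\sqrt q-\sqrt p\|_2^2$ and proves the first claim.

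Now give $y$ and $y'$ the magnitudes $\sqrt p$, and move the phases of each locked ring onto its circle $\mathcal C_j$. Each signal moves by at most $2/m$. After this change, a ring with twists $j,j'$ contributes a multiple of
$$\sum_lb_l\,e((j-j'+t)l/m)$$
to $\langle y,S^ty'\rangle$. Since $b_l$ has period two, this vanishes unless $j-j'+t\equiv0\pmod{m/2}$. All rings have equal mass, and $H$ has mass $2\eta\le1/m$. The second claim follows. ∎

**Theorem 2.** *For every $0<\delta<1$ there are an even $m$ and a $c>0$ with the following property. For every large $n$ divisible by $m$, there is a nonempty open subset $\mathcal X_n$ of the unit sphere on which $C(x)$ is invertible. For each $x\in\mathcal X_n$ and each $N\ge n^5$, with probability at least $1-e^{-n}$, the energy $E$ has at least $e^{cn}$ local minima such that:*

- *each has positive energy;*
- *each is a $\delta$-scramble of $x$;*
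- *any two satisfy $\operatorname{sim}(y,y')\le\delta$.*

*Proof.* Take $m\ge14/\delta$ and a sparse exemplar. Draw $\lceil e^{cn}\rceil$ assignments, choosing the twist of each pair of opposite rings independently and uniformly from $\{0,\dots,\lfloor m/5\rfloor\}$.

Fix $t$, and compare two assignments, or one assignment with the zero assignment. On a given ring, the twists differ by $t$ modulo $m/2$ with probability at most $5/m$. By Hoeffding's inequality, the fraction of such rings exceeds $6/m$ with probability exponentially small in $n$. For small $c$, a union bound gives a family of assignments in which this never happens.

Apply Lemma 5 to each assignment. The exemplar is itself locked with twist zero on every ring. Lemma 6 therefore gives positive energy and bounds all the similarities by $12/m$. Finally, choose $\mathcal X_n$ inside the neighborhood from Lemma 1 and within $1/m$ of the sparse exemplar. ∎

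For $\delta\le1/10$, any family as in the theorem is $1$-separated and lies in the ball of radius $2$. It has at most $5^n$ members, so the count is optimal up to the constant in the exponent.

## 5. Descent from White Noise

The descent has three stages. It recovers the faint sinusoid, then it recovers the Fourier magnitudes, and then the rings lock with twists inherited from the noise.

Since $E$ is shift invariant, we shift $y(0)$ so that $|\arg\hat y_\ell(0)|\le\pi/m$. This does not change the law of $y^\circ(0)$.

**Lemma 7.** *Assume (A)–(C), and let $\tau_0=(\log n)^2/n$. With probability $1-o(1)$, every trajectory from white noise has the following properties. At time $\tau_0$,*
$$L=O(1+n\|p^\circ\|_2^2)\quad\text{and}\quad\max_k|w_k(\tau_0)-w_k(0)|=o(1).$$
*For all $\tau\ge\tau_0$, we have $y\in\Omega(O(1))$ and $J=o(1/n)$.*

*Proof.* Write $y^\circ=\rho z$ with $|z|=1$, and put $X=(y^H,\rho)$. Then $J$ is a function of $X$ that does not depend on $n$, and $0<J(0,1)=O(\eta^2)$. On the compact set $\mathcal K=\{J\le2J(0,1)\}$, the terms $d=0,2$ give $\rho=1+O(\eta)$ and $\|q^H\|_1=O(\eta)$.

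*Step 1: an equation for $X$.* Put $Q=1+n\|q^\circ\|_2^2+n\|p^\circ\|_2^2$. We claim that on $\mathcal K$,
$$\dot X=-n\nabla J+O(Q),\qquad\text{and hence}\qquad\dot J\le-\tfrac n2|\nabla J|^2+O(Q^2/n).\tag{10}$$

Each argument of $\varphi$ in (1) splits as $u_t^H+u^\circ_t$. The first part is $m$-periodic and $O(\eta)$. The second is orthogonal to all $m$-periodic sequences, and $\sum_t(u_t^\circ)^2=O(Q)$.

Differentiate (1) in $X$ with $z$ fixed. The derivative of $u^H$ is bounded and periodic, and the derivative of $u^\circ$ is a bounded scalar multiple of $u^\circ$. For $\psi=\varphi$ and $\psi=\varphi'$, substitute
$$\psi(u^H_t+u_t^\circ)=\psi(u_t^H)+\psi'(u_t^H)u_t^\circ+O((u_t^\circ)^2).$$
This is valid because $\psi$ is bounded on $[-1,1]$ and analytic inside. The terms linear in $u^\circ$ sum to zero, which proves (10).

*Step 2: $z$ hardly moves.* Bounds containing $\log n$ may depend on $\eta$. With probability $1-o(1)$, we have initially
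$$X=(0,1)+o(1),\qquad\|\hat z\|_\infty\le n^{-1/2}\log n,\qquad n\sum|\hat z_k|^4\le3 .$$

Suppose that $X\in\mathcal K$ and $\|\hat z\|_\infty\le2n^{-1/2}\log n$ up to some time $\tau\le\tau_0$. Then $Q=O(\log^2n)$, so $J$ rises by $o(1)$. By Lemma 2 and $\|p^\circ\|_\infty=O(\sqrt P)$, the first two terms of (3) are $O(\log n)$ for $k\notin H$. Projecting orthogonally to $z$ removes the third term and gives $d\hat z_k/d\tau=O(\log^2n)$. Thus each $\hat z_k$ moves by $O(n^{-1}\log^4n)$.

Both suppositions therefore persist until $\tau_0$. Moreover, $w_k$ and $n\sum|\hat z_k|^4$ change by $o(1)$.

*Step 3: the shape of $J$.* Use the coordinates $R=r^2$, $\hat y_\ell=Be^{i\alpha}$, and the other coefficients on $H$. Then
$$J=\sum_dc_dR^{2-d}(q^H)^{*d}(0)-\frac{2R}m\sum_{t=0}^{m-1}\varphi\big(a\cos(\alpha+2\pi t/m)\big)+\text{const},\tag{11}$$
where $a=2B\sqrt{\eta/R}$. On $\mathcal K$, for $B>0$,
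$$\partial_BJ=8c_2B\big(B^2-\eta+O(\eta^2)\big),\qquad\partial_\alpha J=(\text{a positive function})\cdot\sin m\alpha.\tag{12}$$
The first formula follows by isolating $d=2$. For the second, let $f_j$ be the Fourier coefficients of $\varphi(a\cos\theta)$. Then $\partial_\alpha J=4mR\sum_{j\ge1}jf_{jm}\sin jm\alpha$. The first term dominates because $f_m\ge c_m(a/2)^m$, $|f_j|\le\varphi(1)a^j$ and $|\sin jm\alpha|\le j|\sin m\alpha|$.

Fix a small $\iota>0$. Let $\mathcal K'$ be the part of $\mathcal K$ where $B\ge\sqrt\eta/3$ and $|\alpha|\le\pi/m-\iota$. We show that the only critical point of $J$ in $\mathcal K'$ is $X_*=(x^H,|x^\circ|)$.

Scaling the coefficients on $H\setminus\{\pm\ell\}$ gives (11) a positive derivative unless they all vanish. So they vanish at a critical point, and (12) forces $\alpha=0$. With $\zeta=B/\sqrt R$, what remains is
$$J=\sum_da_d\Delta_d^2,\qquad\Delta_d=R\zeta^d-\eta^{d/2},$$
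where $a_d\ge0$ and $a_0,a_2>0$. The equations for a critical point are
$$\sum a_d\zeta^d\Delta_d=0,\qquad\sum da_d\zeta^d\Delta_d=0 .$$
Multiply them by $\log R$ and $\log(\zeta/\sqrt\eta)$ respectively, and add. Every term is nonnegative, since $\Delta_d$ has the sign of $\log R+d\log(\zeta/\sqrt\eta)$. Hence $\Delta_0=\Delta_2=0$, and $X=X_*$.

Near $X_*$, the function $J$ is at least a positive constant times
$$(R-1)^2+(B^2-\eta)^2+\alpha^2+\sum_{k\in H\setminus\{\pm\ell\}}q_k .$$
The term $\alpha^2$ comes from (12), and the last sum comes from the monomials $q_{j\ell}q_{-\ell}^j$ in (11). So $X_*$ is nondegenerate. By compactness, $|\nabla J|^2\ge c'J$ on $\mathcal K'$, with $c'>0$ independent of $n$.

*Step 4: convergence.* With probability $1-O(\iota)-o(1)$, initially $B\ge n^{-2/3}$ and $|\alpha|\le\pi/m-2\iota$. The frequencies $\pm\ell$ contribute $2B^2$ to $R$, and $2(dB^2+B^2d\alpha^2)$ to the metric. Hence (10) gives
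$$\frac d{d\tau}\log\frac B\rho=-\frac{n\,\partial_BJ}{2B}+O(Q/B),\qquad\dot\alpha=-\frac{n\,\partial_\alpha J}{2B^2}+O(Q/B).$$
In the first equation, the terms containing $\partial_RJ$ have cancelled.

By (12), the first rate is at least $\eta n$ while $n^{-2/3}/2\le B\le\sqrt{\eta/2}$. Thus $B\ge n^{-2/3}/2$ on $[0,\tau_0]$, and $B\ge\sqrt\eta/3$ on $[\tau_0/2,\tau_0]$. Also by (12), $|\alpha|$ rises by at most $O(\tau_0n^{2/3}\log^2n)=o(1)$.

So $X\in\mathcal K'$ on $[\tau_0/2,\tau_0]$, where (10) becomes
$$\dot J\le-c'nJ/2+O(Q^2/n).$$
This gives $J(\tau_0)=o(1/n)$, and (4) gives the stated bound on $L$, which is $O(\Lambda)$. Since $L_N$ is nonincreasing, $y$ remains in $\Omega(O(1))$. There $Q=O(\Lambda)$ and $X\in\mathcal K'$ by (5), so the same inequality keeps $J=o(1/n)$. Finally, $\iota$ was arbitrary. ∎

We write $o_\eta(1)$ for a quantity that tends to zero when first $n\to\infty$ and then $\eta\to0$. For odd $l$, let $\bar\theta_l$ be the midpoint of the shorter arc between the initial values of $\theta_{l-1}$ and $\theta_{l+1}$.

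**Lemma 8.** *Let $x$ be sparse. With probability $1-o(1)$, every trajectory from white noise reaches a time after $\tau_0$ at which $L=o_\eta(1)\Lambda$ and a fraction $1-o_\eta(1)$ of the rings satisfy the following:*

- *$|w_l|^2=b_l+o_\eta(1)$ for all $l$;*
- *each even phase is within $o_\eta(1)$ of its initial value;*
- *each odd phase $\theta_l$ is within $\pi/2$ of $\bar\theta_l$.*

*Proof.* Restart the clock $s$ at $\tau_0$, and work on $0\le s\le K:=\log^2(1/\eta)$. By Lemma 7, Lemma 3 applies with $\lambda=O(1)$, and
$$w_k(0)=(1+O(\eta))\eta^2\gamma_k+o(1).$$
The factor is positive, and the $\gamma_k$ are the standard complex Gaussian Fourier coefficients of the noise.

Call a coset of $H$ *regular* if $|\gamma_k|\le K$ on it. Since $\nu=O(1)$, (6) gives $W_k'\le O(W_k+\eta^2)$ on every coset other than $H$. By Gaussian tails and the law of large numbers, with probability $1-o(1)$ the irregular cosets contribute at most
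$$\Lambda e^{O(K)-K^2/2}\le\eta^{20}$$
to $P\sum(|w_k|^2+|w_k|^4)$ throughout $[0,K]$.

*Step 1: an upper bound on $\nu$.* Let $Y$ be the maximum of $(|w_k|^2-b_k)_+$ over the regular cosets. Suppose that so far $Y\le1$ and $\int\nu_+\le1$.

Off $\Gamma$ we have $|w_k|'\le\nu|w_k|+o(1)$, so the regular coefficients there are $O(K\eta^2)$. It follows that $q^\circ\le(3/\beta)p^\circ+\tilde q$, with $\tilde q\ge0$ and $\|\tilde q\|_2^2=O(K^2\eta^4P)$. By (C),
$$D(q)/P=O(K\eta^2)=O(\eta).$$

Now (7) gives $\xi_k=O(\eta)$ on regular cosets, and $\nu\le Y+O(\eta)$. Applying (6) at a frequency that attains $Y$ gives $Y'\le O(\eta)$. Since $Y(0)=O(K^2\eta^4)$, we obtain
$$Y=O(K\eta),\qquad\nu\le O(K\eta).$$
As $K^2\eta\to0$, the suppositions persist on $[0,K]$.

*Step 2: a lower bound on $\nu$.* Let $I(s)=\int_0^s\nu$. The mass off $\Gamma\cup H$ is
$$U=P\sum_{k\notin\Gamma\cup H}|w_k|^2=P\sum_\Gamma(b_k-|w_k|^2),$$
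and it satisfies $U\le e^{2I}+o(1)$. By (7) and Step 1,
$$-\nu\le P\sum_\Gamma(b_k-|w_k|^2)_++O(\eta)\le e^{2I}+O(K\eta).$$
Thus $(e^{-2I})'\le2+O(K\eta)e^{-2I}$, and so $e^{-2I}=O(K)$. Together with Step 1, this gives
$$\int_0^K|\nu|\le\log K.\tag{13}$$

*Step 3: the even sites.* Let $\lesssim$, $\gtrsim$ and $\tilde O$ hide factors $K^{O(1)}$, and put $h(s)=\min(\eta^2e^s,1)$. On regular rings, $W_k'\le(1+O(K\eta))W_k+O(\eta^2)$ and $W_k\le2$. Hence $W_k\lesssim h$ there, and $Z\lesssim h^2+\eta^{10}\lesssim h$. On these rings, (6) becomes
$$w_l'=(b_l-|w_l|^2-\xi_l+\nu)w_l+\chi(w_{l-1}+w_{l+1})+\tilde O(\eta^2h).\tag{14}$$

Put $u_l=|w_l|^{-2}$. While $|w_l|\ge\sqrt\eta\,h$, equation (14) gives
$$u_l'=2-2\big(b_l+\nu+\tilde O(\sqrt\eta)\big)u_l,\qquad\theta_l'=\tilde O(\sqrt\eta).\tag{15}$$
By (13), on any such interval $[s_0,s]$,
$$u_l(s)\lesssim1+u_l(s_0)e^{-2b_l(s-s_0)}.\tag{16}$$

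Call a regular ring *good* if $|\gamma_k|\ge1/K$ at its even sites and consecutive even phases are initially at circular distance at most $\pi-1/K$. With probability $1-o(1)$, a fraction $1-o_\eta(1)$ of the rings are good.

At an even site of a good ring, $u_l(0)\lesssim\eta^{-4}$. Then (16) gives $|w_l|\gtrsim h$, so the condition for (15) never fails. The phase moves by $\tilde O(\sqrt\eta)$.

*Step 4: the odd sites.* At an odd site of a good ring, put
$$A(s)=\exp\int_0^s(\beta-|w_l|^2-\xi_l+\nu)\le Ke^{\beta s}.$$
By Step 3, both neighbors have a component $\gtrsim h$ in the direction $e^{i\bar\theta_l}$. Hence (14) gives
$$\big(\operatorname{Re}(e^{-i\bar\theta_l}w_l)/A\big)'\gtrsim\eta he^{-\beta s}.$$
The integral of the right side up to $s_1=2\log(1/\eta)$ is $\gtrsim\eta^{1+2\beta}\ge\eta^{3/2}$. This dominates $|w_l(0)|=O(K\eta^2)$. Therefore
$$\operatorname{Re}(e^{-i\bar\theta_l}w_l)\gtrsim\eta^{3/2}A\qquad(s_1\le s\le K),$$
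which proves the claim about the odd phase.

This bound also shows that $|w_l|$ reaches $\eta^{1/4}$ by time $K/2$. Otherwise $A(K/2)\gtrsim e^{\beta K/2}$, which would force $|w_l|>1$. Once $|w_l|$ has reached $\eta^{1/4}$, (16) keeps $|w_l|\gtrsim\eta^{1/4}$, so (15) holds from then on.

*Step 5: the final time.* By (16), $u_l\lesssim1$ on $[3K/4,K]$ at every site of every good ring. By (13), this interval contains a window of length $\sqrt K$ on which $\int|\nu|=O(K^{-1/2}\log K)$. Integrating (15) over the window gives $u_l=1/b_l+o_\eta(1)$ at its end.

The remaining regular rings have bounded $w$ and form a fraction $o_\eta(1)$. The irregular cosets and the frequencies off $\Gamma$ were bounded above. Thus $\|q^\circ-p^\circ\|_2^2=o_\eta(1)P$ at this time. Since $J=o(1/n)$ and $D(p),D(q),D(g)=O(\eta P)$, equation (4) gives $L=o_\eta(1)\Lambda$. ∎

The next lemma is the reason for alternating the powers on a ring. The weak sites move quickly, while the strong sites retain the winding number of the noise.

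**Lemma 9.** *Let $\beta$ be small in terms of $m$. Suppose that the increments $d_1,\dots,d_{m/2}$ between consecutive even phases satisfy $|d_i|\le\pi-m^{-2}$. Suppose also that each odd phase is within $\pi/2$ of the midpoint of the shorter arc between its neighbors. Then the solution of $\dot\theta_l=-\mu_l\partial_lV$ from these phases converges to $\mathcal C_j$, where $j=\sum d_i/2\pi$.*

*Proof.* If $\beta=0$, the even phases are fixed, and each odd phase satisfies
$$\dot\theta_l=2\cos(d_i/2)\sin(\bar\theta_l-\theta_l).$$
After a time depending only on $m$, every gap $\Delta_l=\theta_{l+1}-\theta_l$ is within $m^{-2}/8$ of the corresponding $d_i/2$. For small $\beta$, continuous dependence gives the same statement with $m^{-2}/4$. At that time $\max|\Delta_l|<\pi/2$ and $\sum\Delta_l=2\pi j$.

The gaps obey
$$\dot\Delta_l=\mu_{l+1}(\sin\Delta_{l+1}-\sin\Delta_l)+\mu_l(\sin\Delta_{l-1}-\sin\Delta_l).$$
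So from then on $\max|\Delta_l|$ is nonincreasing and $\sum\Delta_l$ is constant. Since $V$ decreases, every limit point is critical and has all $\sin\Delta_l$ equal. Hence every gap tends to $2\pi j/m$. ∎

**Theorem 3.** *The constants and the sets $\mathcal X_n$ in Theorem 2 can be chosen so that the following also hold, with probability tending to one as $n\to\infty$, uniformly over $x\in\mathcal X_n$ and $N\ge n^5$.*

- *Every trajectory from white noise is a $\delta$-scramble of $x$ at all sufficiently large times.*
- *Two trajectories from independent white noise satisfy $\operatorname{sim}(y,y')\le\delta$ at all sufficiently large times.*

*Proof.* Use a sparse exemplar, with $\beta$ as in Lemma 9. At the time given by Lemma 8, we have $L\le\lambda\Lambda/2$, and the rings described there are tuned. Since $L_N$ is nonincreasing, the trajectory stays in $\Omega(\lambda)$. By Lemma 4, these rings remain tuned and obey (9).

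The initial conditions in Lemma 9 with $|j|\le m/5$ form a compact set. So there is a time $T_0(m,\beta)$ at which all their solutions lie in $\mathcal N_j$ and have $V\le V(\mathcal C_j)+a_0/2$. By Gronwall's inequality, the phases in (9) differ from such a solution by $O(\lambda^{1/4})+o_\eta(1)$ over the corresponding time. Choose $\lambda$, and then $\eta$, small enough. Each of these rings whose initial even phases satisfy $|d_i|\le\pi-m^{-2}$ and $|j|\le m/5$ then locks with twist $j$. It stays locked forever.

It remains to find the distribution of $j$. Below, $C_0$ denotes absolute constants. The first $m/2-1$ increments are independent and uniform on $(-\pi,\pi)$, and $j$ is the integer nearest to their sum divided by $2\pi$. By Chebyshev's inequality and a union bound, the two conditions above fail with probability at most $C_0/m$. By the Berry–Esseen theorem, each value of $j$ has probability at most $C_0/\sqrt m$. Distinct values with $|j|\le m/5$ are distinct modulo $m/2$.

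Different pairs of opposite rings are independent. By the law of large numbers, with probability $1-o(1)$ every fraction $f_t$ in Lemma 6 is eventually at most $C_0/\sqrt m$. This holds whether $y'$ is the exemplar or a second, independent trajectory. Taking $m$ large in terms of $\delta$ completes the proof. ∎

Sparse exemplars are special, but a weaker obstruction can be added to many other signals.

**Theorem 4.** *Fix $M\ge1$, $\delta>0$ and an even $m\ge6$. There is a $c>0$ such that the following holds for large $n$ divisible by $m$. Let $x^0$ be any unit signal with $\sum_t\langle x^0,S^tx^0\rangle^2\le M$. Within distance $\delta$ of $x^0$ there is a nonempty open set of unit exemplars $x$ with $C(x)$ invertible. For each of them and each $N\ge n^5$, with probability tending to one:*

- *$E$ has at least $e^{cn}$ local minima of positive energy;*
- *every trajectory from white noise eventually stays at distance at least $c$ from every shift of $x$.*

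*Proof.* The hypothesis says that $n\sum|\hat x^0_k|^4\le M$. Take $\beta=1/4$ and any $\Gamma$ as in (B) with $|\Gamma|\le2\eta^8n$. By Cauchy–Schwarz, $x^0$ has mass $O(\eta^4)$ on $\Gamma\cup H$. Replace its coefficients there according to (A) and (B), and rescale the others to restore unit norm. The signal moves by $O(\sqrt\eta)$. The new spectrum has $n\|p^\circ\|_2^2=O(1)$, which implies (C).

Lemmas 5 and 6(i) give a local minimum of positive energy for every assignment of twists $0$ and $1$ in which at least half are $1$. This proves the first claim.

Initially, each ring satisfies the locking inequalities for twist $0$, with a fixed margin, with probability bounded below independently of $n$. The same holds for twist $1$. So with probability $1-o(1)$ there are linearly many rings of each kind. By Lemma 7 they are still locked at $\tau_0$, when $L=O(1)\le\lambda\Lambda/2$. By Lemma 4 they remain locked forever.

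A shift of $x$ has the same phase gap on all rings. On every ring of at least one of the two kinds, it therefore differs from $y$ by at least a constant times $\sqrt P$. Summing squares bounds the distance below independently of $n$. Lemma 1 extends both claims to nearby exemplars. ∎

## 6. Connections to Previous Work

The model and the question are from Mongia et al. [1]. Their Theorem 4 is stated for filters drawn uniformly from a cube. Its argument needs only a density and positive probability for certain cones, so it applies equally to Gaussian filters. Our results hold for every $N\ge n^5$, and hence in the limit $N\to\infty$ that they consider. Ustyuzhaninov et al. [3] observed that variability depends on the optimizer as well as on the statistics. Theorem 3 is a rigorous instance of that observation.

The closest landscape results that we know concern multi-reference alignment. Bendory et al. [10] found spurious local optima in bispectrum inversion. Fan, Sun, Wang and Wu [9] proved that the high-noise likelihood has them on open sets of signals, for even lengths at least $6$ and odd lengths at least $53$. Their minima also have nearly correct magnitudes and wrong phases. The principle that quadratic terms fix the magnitudes while cubic terms govern the phases appears in their analysis. There, a large noise level separates the degrees. The Gram energy has no such parameter, and we obtain the separation from (A)–(C). We also obtain exponentially many almost orthogonal minima and control the flow from a random start.

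For the training of network weights, Auer et al. [11] constructed exponentially many local minima, and Safran and Shamir [12] certified spurious minima of a population ReLU loss. Brutzkus and Globerson [13] gave a convolutional example in which descent fails with probability at least $1/4$. These objectives differ from the Gram energy.

Reading Gram matching as a kernel distance is due to Li et al. [14]. Twisted states and their stability on a ring of oscillators are from Wiley, Strogatz and Girvan [8]. A conserved winding number has been combined with the central limit theorem by Groisman et al. [15], and for modified couplings by Groisman [16]. We use the same idea, after arranging through Lemma 9 that the winding number can be read directly from the noise.

## 7. Discussion

In the linear model, every phase randomization is a global minimum, and every local minimum is global. A ReLU can reduce the global minima to a single orbit. We have shown that exponentially many approximate phase randomizations can nevertheless survive as local minima, and that descent from noise can be trapped among such signals. Uniqueness of the zero-energy solution therefore does not by itself imply low variability of the generated signals.

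The results have limits. The exemplars are constructed, the constants are very small, and the size of the open sets may shrink with $n$. We make no claim about a typical unperturbed exemplar. Like the uniqueness theorem of [1], our theorems use one-dimensional signals and full-length filters. We also use Gaussian weights, centered Gaussian initialization and continuous time, whereas the experiments in [3] use uniform weights, uniform initialization and a quasi-Newton method. It remains open whether small filters admit a similar description of their local minima.

## References

[1] M. Mongia, K. Kumar, A. Erraqabi, Y. Bengio. On random weights for texture generation in one layer neural networks. arXiv:1612.06070, 2016.

[2] L. Gatys, A. Ecker, M. Bethge. Texture synthesis using convolutional neural networks. NIPS, 2015.

[3] I. Ustyuzhaninov, W. Brendel, L. Gatys, M. Bethge. Texture synthesis using shallow convolutional networks with random filters. arXiv:1606.00021, 2016.

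[4] B. Galerne, Y. Gousseau, J.-M. Morel. Random phase textures: theory and synthesis. IEEE Trans. Image Processing 20, 2011.

[5] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math. 20, 2020.

[6] Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.

[7] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[8] D. Wiley, S. Strogatz, M. Girvan. The size of the sync basin. Chaos 16, 2006.

[9] Z. Fan, Y. Sun, T. Wang, Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. arXiv:2004.00041, 2020.

[10] T. Bendory, N. Boumal, C. Ma, Z. Zhao, A. Singer. Bispectrum inversion with application to multireference alignment. arXiv:1705.00641, 2017.

[11] P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.

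[12] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

[13] A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. arXiv:1702.07966, 2017.

[14] Y. Li, N. Wang, J. Liu, X. Hou. Demystifying neural style transfer. IJCAI, 2017.

[15] P. Groisman, C. De Vita, J. Fernández Bonder, Y. Zhang. The size of the sync basin resolved. Preprint, 2025.

[16] P. Groisman. The tentacles landscape: geometric properties of high-dimensional basins of attraction. arXiv:2604.20541, 2026.
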